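# Tuning the Temperature Improves Exponential Weights in Deviation: The Minimax Rate Has Four Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation with exponential weights is optimal in expectation, but its deviations can be large. We ask how much can be recovered by choosing the temperature from the data. For bounded random-design regression with $M$ predictors and $n$ observations, we show that the best excess risk attainable at a fixed high confidence level is

$$\min\Big\{\frac Mn,\frac1{\sqrt n}\Big\}+\min\Big\{\frac{(\log M)^{3/2}}{n},\Big(\frac{\log M}{n}\Big)^{2/3}\Big\}.$$

When $1+\log M\le n^{1/6}$, our bounds match up to absolute constants, including their dependence on the confidence level. For larger dictionaries they match up to a factor of order $(\log\log M)^4$. The upper bound is attained by an explicit rule that cools the weights until the variance of the ensemble exceeds a threshold. The lower bound holds for all temperatures simultaneously. Every preset temperature suffers $\sqrt{(\log M)/n}$, up to a logarithm.

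## 1. Introduction

Exponential weighting is a standard way to combine predictors in statistics and machine learning. Given predictors $f_1,\dots,f_M$ with empirical risks $R_n(f_j)$, it returns

$$F_\eta=\sum_{j=1}^M w_\eta(j)f_j,\qquad w_\eta(j)=\frac{e^{-\eta R_n(f_j)}}{\sum_i e^{-\eta R_n(f_i)}}.\tag{1}$$

The only free parameter is the *temperature* $n/\eta$. The goal is to predict nearly as well as the best $f_j$, and the optimal excess risk over all procedures is of order $(\log M)/n$ (Tsybakov, 2003).

Lecué and Mendelson (2013) asked whether (1) attains this rate under random design, in expectation or in probability. Høgsgaard, Rebeschini and Wegel (2026) recently proved that it does in expectation. In probability, examples with excess risk of order $n^{-1/2}$ are known (Dai, Rigollet and Zhang, 2012; Lecué and Mendelson, 2013).

In practice the temperature is tuned, and these examples do not determine what tuning can achieve. Could it give a rate of order $1/n$ for small dictionaries? For large ones, can it improve on the rate $\sqrt{(\log M)/n}$ of empirical risk minimization? To our knowledge, no better deviation bound for (1) was known without a Bernstein-type condition.

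**This work —** We determine the minimax deviation rate of (1) over all ways of selecting the temperature. Both questions have positive answers. The rate passes through four regimes as the dictionary grows, including a long plateau on which it does not depend on $M$.

**Contributions —**

1. We give a stopping rule for the temperature and bound its excess risk. It uses no held-out data and does not depend on the confidence level.
2. We prove matching lower bounds that hold even if an oracle who knows the distribution chooses the temperature.
3. We show that no preset temperature improves on empirical risk minimization by more than a logarithm.

The main tool is a generalization bound for Gibbs weights whose variance stays small along the entire cooling path.

**Notation —** Throughout,

$$L=1+\log M,\qquad \lambda=1+\log n,\qquad x=\log(e/\delta).$$

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $P$ and $P_n$ for population and empirical averages, and $\|\cdot\|$ and $\|\cdot\|_n$ for their $L^2$ norms.

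## 2. Related work

**Exponential weights in expectation —** Leung and Barron (2006) and Dalalyan and Tsybakov (2008) proved sharp oracle inequalities under fixed design. Høgsgaard et al. (2026) proved optimality under random design at a sufficiently large constant temperature. These results give no deviation bounds, because the excess risk of a mixture can be negative.

**Aggregation in deviation —** Audibert (2007) showed that progressive mixtures are suboptimal in deviation. His star algorithm attains the optimal rate $(L+x)/n$, as does $Q$-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014). Neither has the form (1). Lecué and Mendelson (2013) proved lower bounds for (1) at low temperatures and fast rates under a Bernstein condition.

The closest earlier result is that of Dai et al. (2012). Under Gaussian fixed design, they obtain an $n^{-1/2}$ lower bound at every temperature once $M\gtrsim\sqrt n$, by outnumbering the best predictor with similar competitors. Our elementary first lower bound uses their idea. Our upper bounds show that their threshold and rate are the correct ones in our setting. Our second lower bound shows that much larger dictionaries are harder still.

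**Temperature selection and stability —** Learning rates have been tuned by variances or mixability gaps in online learning (Cesa-Bianchi, Mansour and Stoltz, 2007; de Rooij et al., 2014) and in Bayesian inference (Grünwald, 2012). Our analysis is related to algorithmic stability (Bousquet and Elisseeff, 2002) and to the omitted-block argument for stable compression (Bousquet et al., 2020). The weights (1) need not be stable at the temperatures we use, so we reconstruct them by a local procedure.

## 3. Setting

### 3.1 Aggregation under random design

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,Y)$. Put $\ell_f(Z)=(Y-f(X))^2$, $R(f)=P\ell_f$ and $R_n(f)=P_n\ell_f$.

**Assumption 3.1 (Bounded regression).** The response and all predictors take values in $[-\frac12,\frac12]$. Moreover, $M\ge2$ and $L\le n$.

An *instance* is a distribution together with a list of $M$ predictors, which may contain repetitions. We define $F_\infty$ as the limit in (1), and write

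$$\mathcal E(\eta)=R(F_\eta)-\min_jR(f_j).$$

### 3.2 Evaluating a temperature rule

**Definition 3.2 (Tuned minimax rate).** A temperature rule is a possibly randomized map from the sample and the dictionary to $\hat\eta\in[0,\infty]$. Let $\Psi(n,M,\delta)$ be the infimum of the $\varepsilon$ for which some rule satisfies $\mathbb P(\mathcal E(\hat\eta)>\varepsilon)\le\delta$ on every instance.

Our results are expressed through

$$\varphi=\min\Big\{\frac{L^{3/2}}n,\Big(\frac Ln\Big)^{2/3}\Big\},\qquad \psi=\min\Big\{\frac Mn,\frac1{\sqrt n}\Big\}+\varphi .$$

Note that $L/n\le\psi\lesssim M/n$ and $\psi\le2$.

### 3.3 The variance stopping rule

Let $g_j=R_n(f_j)-\min_iR_n(f_i)\in[0,1]$. Define two observable quantities:

$$U(\eta)=\sum_jw_\eta(j)g_j,\qquad V_n(\eta)=\sum_jw_\eta(j)\|f_j-F_\eta\|_n^2.$$

Put $k_{\max}=\lceil L/\psi\rceil\le n$. From now on, $\hat\eta$ is the smallest integer $k\in[1,k_{\max}]$ such that

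$$V_n(k)\ge8\big(U(k)+1/k\big),\tag{2}$$

and $\hat\eta=k_{\max}$ if there is none.

## 4. Theoretical results

We first bound the risk of the stopping rule. We then show that no rule does substantially better, compare with preset temperatures, and interpret the rate. Assumption 3.1 holds throughout.

### 4.1 Performance of the stopping rule

**Theorem 4.1 (Upper bounds).** On every instance and for every $\delta\in(0,1)$, with probability at least $1-\delta$:

- (a) $\mathcal E(\hat\eta)\lesssim Mx/n$.
- (b) $\mathcal E(\hat\eta)\lesssim\sqrt{x/n}$, provided $L\le n^{1/6}$.
- (c) $\mathcal E(\hat\eta)\lesssim\lambda^4\sqrt x\,(n^{-1/2}+\varphi)$.

*Proof.* Appendix B proves (a) by bounding the total spread of the good predictors. Appendices C and D prove (b) and (c) by reconstructing the cooling path from a subsample. ∎

### 4.2 Limits of the optimal temperature

**Theorem 4.2 (Lower bound for all temperatures).** For every $\delta\le1/300$ there is an instance on which, with probability greater than $\delta$,

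$$\inf_{\eta\in[0,\infty]}\mathcal E(\eta)\gtrsim\min\Big\{\frac{Mx}n,\sqrt{\frac xn},1\Big\}+\varphi.$$

*Proof.* Appendix E gives one instance for each summand. Take the instance for the larger one. ∎

**Corollary 4.3 (Minimax rate).** Let $\delta\le1/300$. If $L\le n^{1/6}$, then

$$\Psi(n,M,\delta)\asymp\min\{Mx/n,\sqrt{x/n},1\}.$$

If $L>n^{1/6}$, then $\psi\lesssim\Psi(n,M,\delta)\lesssim\sqrt x\,\psi\log^4(eL)$.

*Proof.* Combine the two theorems with $\mathcal E\le1$. In the second case, $M\gtrsim\sqrt n$ and $\lambda\lesssim\log(eL)$. ∎

### 4.3 Effect of presetting the temperature

**Proposition 4.4 (Preset temperatures).** For every deterministic $\eta=\eta(n,M)$ there is an instance on which $\mathcal E(\eta)\gtrsim\lambda^{-1}\sqrt{L/n}$ with probability greater than $1/300$.

*Proof.* See Appendix F. ∎

### 4.4 Interpretation of the rate

At fixed confidence, and up to the factor in Corollary 4.3, the rates are as follows.

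| Dictionary size | Best tuned temperature |
|---|---|
| $M\le\sqrt n$ | $M/n$ |
| $M\ge\sqrt n$ and $L\le n^{1/3}$ | $n^{-1/2}$ |
| $n^{1/3}\le L\le n^{2/5}$ | $L^{3/2}/n$ |
| $n^{2/5}\le L\le n$ | $(L/n)^{2/3}$ |

The following picture guides the proofs.

- *Small dictionaries —* Averaging reduces the risk by the variance of the ensemble. A nearly tied predictor can be given weight of order $1/M$, which yields the rate $M/n$.
- *The plateau —* Substantial overfitting requires a choice between distant predictors. As the weights cool, such a choice produces a large variance, and the rule stops there.
- *Very large dictionaries —* The choice can be made at a small scale and then amplified along a ray of predictors, with small variance throughout. The number of steps along the ray is limited to $\sqrt L$ by the dictionary size and to $(n/L)^{1/3}$ by boundedness. The excess risk is $L/n$ times this number.

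## 5. Conclusion

Choosing the temperature from the data makes exponential weights optimal in deviation for dictionaries of bounded size, and improves the known guarantees far beyond that range. It cannot recover the rate $(\log M)/n$ in general, even with an oracle's help. For $L>n^{1/6}$, the factor $\log^4(eL)$ and the exact dependence on $\delta$ remain undetermined.

## Appendix A. Preliminaries

Write $\ell_j=\ell_{f_j}$. Losses lie in $[0,1]$ and satisfy $|\ell_f-\ell_{f'}|\le2|f-f'|$. Fix a risk minimizer $j^*$ and put

$$\Delta_j=R(f_j)-R(f_{j^*}),\qquad \xi_j=(P-P_n)(\ell_j-\ell_{j^*}),\qquad V(\eta)=\sum_jw_\eta(j)\|f_j-F_\eta\|^2.$$

Expanding the square, and using $R_n(f_j)-R_n(f_{j^*})\le g_j$, gives

$$\mathcal E(\eta)=\sum_jw_\eta(j)\Delta_j-V(\eta),\qquad \Delta_j\le g_j+\xi_j.\tag{3}$$

We use Bernstein's inequality in the following form. For $N$ independent copies of $W\in[-1,1]$, with probability at least $1-2e^{-y}$,

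$$\Big|\sum_i(W_i-\mathbb EW)\Big|\lesssim\sqrt{Ny\,\mathbb EW^2}+y.$$

Apply it to all $\ell_i-\ell_j$ and $(f_i-f_j)^2$. For $y\ge1$ and $t=(L+y)/n$, we obtain an event $\Omega_y$ of probability at least $1-e^{-y}$ on which, for all $i,j$,

$$|\xi_i-\xi_j|\lesssim\|f_i-f_j\|\sqrt t+t,\tag{4}$$

$$\|f_i-f_j\|^2\le2\|f_i-f_j\|_n^2+Ct,\qquad \|f_i-f_j\|_n^2\le2\|f_i-f_j\|^2+Ct.\tag{5}$$

A variance is half the mean squared distance between two independent draws. Hence the comparisons (5) also hold between $V(\eta)$ and $V_n(\eta)$.

The entropy of $w_\eta$ equals $\eta U(\eta)+\log\sum_je^{-\eta g_j}$, and the last sum is at least one. Therefore

$$U(\eta)+1/\eta\le L/\eta.\tag{6}$$

In particular, either (2) holds at $\hat\eta$, or $U(\hat\eta)+1/\hat\eta\le\psi$.

**Lemma A.1.** For all integers $1\le k\le\hat\eta$, we have $V_n(k)\lesssim U(k)+1/k\le L/k$.

*Proof.* For $k=1$, use $V_n\le1$. For $k\ge2$, the ratios $w_k(j)/w_{k-1}(j)$ lie in $[1/e,e]$. Thus $V_n(k)\le eV_n(k-1)$ and $U(k-1)\le eU(k)$. The claim follows because (2) fails at $k-1$. ∎

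It suffices to prove each part of Theorem 4.1 with failure probability $Ce^{-x}$ for every $x\ge1$. Replacing $x$ by $x+C$ then gives the stated form.

## Appendix B. Proof of Theorem 4.1(a)

For a nonempty $S\subseteq[M]$, define its scatter by

$$\operatorname{sc}(S)=\min_f\sum_{j\in S}\|f_j-f\|^2=\frac1{2|S|}\sum_{i,j\in S}\|f_i-f_j\|^2,$$

and define $\operatorname{sc}_n(S)$ with the empirical norm.

**Scatter controls noise —** Let $S\ni j^*$ be deterministic, with average $\bar f$. Put $a_j=\|f_j-\bar f\|^2/\operatorname{sc}(S)$, with $0/0=0$, and $\pi_j=(a_j+1/M)/2$. Then $\sum_{j\in S}\pi_j\le1$ and $a_j\log(1/\pi_j)\le1$.

For $y\ge1$, apply Bernstein's inequality to $\ell_j-\ell_{\bar f}$ at level $y+\log(1/\pi_j)$. With probability at least $1-2e^{-y}$,

$$\max_{j\in S}|\xi_j|\lesssim\sqrt{\operatorname{sc}(S)\,y/n}+(L+y)/n.\tag{7}$$

**The rule controls scatter —** Let $t\ge1/\hat\eta$ and $k=\lceil1/t\rceil\le\hat\eta$. If $g_j\le t$, then $kg_j\le2$. By Lemma A.1,

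$$\operatorname{sc}_n\{j:g_j\le t\}\le e^2V_n(k)\sum_je^{-kg_j}\lesssim\sum_j\Big(g_j+\frac1k\Big)e^{-kg_j}\le\frac Mk\le Mt.\tag{8}$$

**Combining the bounds —** For integers $i\ge0$, put

$$t_i=2^iMx/n,\qquad S_i=\{j:\Delta_j\le t_i\},\qquad W_i=\max_{j\in S_i}|\xi_j|.$$

Work on the intersection of $\Omega_x$ with the events (7) for $(S,y)=(S_i,x+i)$. Its probability is at least $1-Ce^{-x}$.

Let $\hat j$ minimize the empirical risk, and suppose $t_i\ge\max\{\Delta_{\hat j},1/\hat\eta\}$. Every $j\in S_i$ satisfies

$$g_j=(\Delta_j-\xi_j)-(\Delta_{\hat j}-\xi_{\hat j})\le t_i+2W_i.$$

By (8), (5) and $(L+x)/n\lesssim t_0$, we get $\operatorname{sc}(S_i)\lesssim M(t_i+W_i)$. Then (7) gives

$$W_i\lesssim\sqrt{(1+i)t_0(t_i+W_i)}+(1+i)t_0.$$

It follows that $W_i\le t_i/16+C(1+i)t_0\le t_i/8+Ct_0$.

For each $j$, use the smallest $t_i\ge\max\{\Delta_j,\Delta_{\hat j},1/\hat\eta\}$. By (3),

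$$\Delta_j\le g_j+\tfrac14\max\{\Delta_j,\Delta_{\hat j},1/\hat\eta\}+Ct_0.$$

Taking $j=\hat j$ gives $\Delta_{\hat j}\le1/\hat\eta+Ct_0$. Hence $\Delta_j\le\frac43(g_j+1/\hat\eta)+Ct_0$ for all $j$. By (3) and (5),

$$\mathcal E(\hat\eta)\le\tfrac43\big(U(\hat\eta)+1/\hat\eta\big)-\tfrac12V_n(\hat\eta)+Ct_0.$$

The alternative stated after (6) bounds this by $\frac43\psi+Ct_0\lesssim Mx/n$. ∎

## Appendix C. Generalization along the cooling path

Put $\Omega=\Omega_L$ and $\gamma=1/100$. By Lemma A.1, (5) and $\hat\eta\le n$, there is a constant $C_1\ge1$ such that, on $\Omega$,

$$V(k)\le\gamma\rho_k^2\quad\text{for }1\le k\le\hat\eta,\qquad\text{where }\rho_k=C_1\sqrt{L/k}.$$

Define the sample-dependent sets

$$A_k=\{j:\|f_j-F_k\|\le\rho_k\},\qquad A_k^+=\{j:\|f_j-F_k\|\le15\rho_k\}.$$

For these $k$, Markov's inequality gives $w_k(A_k)\ge1-\gamma$.

### C.1 Length of the path

The next lemma is a discrete thermodynamic-length estimate (cf. Crooks, 2007).

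**Lemma C.1.** On $\Omega$, if $1\le k'\le k\le\min\{2k',\hat\eta\}$, then $\|F_k-F_{k'}\|\lesssim L/\sqrt k$.

*Proof.* Let $s_j=w_{i+1}(j)/w_i(j)\in[1/e,e]$. On this interval $(s-1)^2\le e(s-1)\log s$. Since $\log s_j+g_j$ does not depend on $j$,

$$\sum_jw_i(j)(s_j-1)^2\le e\big(U(i)-U(i+1)\big).$$

Also $F_{i+1}-F_i=\sum_jw_i(j)(s_j-1)(f_j-F_i)$. Cauchy–Schwarz gives

$$\|F_{i+1}-F_i\|^2\le eV(i)\big(U(i)-U(i+1)\big).$$

Sum the norms over the at most $k'$ steps and apply Cauchy–Schwarz again. By (6), the result is at most $C\sqrt{L/k'}\sqrt{k'U(k')}\lesssim L/\sqrt k$. ∎

### C.2 Reconstruction from a subsample

Let $\alpha=C_2\lambda\ge1$, with $C_2$ large enough that $(1+\gamma)^{-\alpha}\le\gamma/(6n)$.

**Lemma C.2.** Fix an integer $1\le\bar k\le n/(2\alpha)$, and put

$$p=\min\Big\{\frac12,\frac{n}{C_3\alpha^2\bar kL}\Big\}$$

for a large constant $C_3$. Let $B\subseteq[n]$ contain each index with probability $p$, independently of the other indices and of the sample.

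There are probability vectors $w'_1,\dots,w'_{\bar k}$, determined by the instance, $B$ and $(Z_i)_{i\notin B}$, with the following property. For every sample in $\Omega\cap\{\hat\eta\ge\bar k\}$, with probability at least $1-\gamma$ over $B$,

$$\operatorname{TV}(w'_k,w_k)\le2\gamma\qquad\text{for all }k\le\bar k.$$

*Proof.* **Construction.** Let

$$R^-(f_j)=\frac1{n(1-p)}\sum_{i\notin B}\ell_j(Z_i),\qquad D_1=[M].$$

Given $D_k$, proceed as follows.

1. Set $w'_k(j)\propto e^{-kR^-(f_j)}\mathbf 1\{j\in D_k\}$.
2. Choose the first $c_k\in[M]$ maximizing $w'_k\{j:\|f_j-f_{c_k}\|\le2\rho_k\}$.
3. Set $D_{k+1}=\{j:\|f_j-f_{c_k}\|\le8\rho_{k+1}\}$.

The distances are population distances and the radii are deterministic. Thus the construction never uses $(Z_i)_{i\in B}$.

**Local perturbations are small.** Fix a sample in $\Omega\cap\{\hat\eta\ge\bar k\}$ and indices $j_k\in A_k$. With $\beta_i=\mathbf 1\{i\in B\}$, set

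$$u_{k,j}=\frac{k}{n(1-p)}\sum_i(\beta_i-p)(\ell_j-\ell_{j_k})(Z_i).$$

Then $w'_k(j)\propto w_k(j)e^{u_{k,j}}\mathbf 1\{j\in D_k\}$.

For $j\in A_k^+$, (5) gives $\|f_j-f_{j_k}\|_n^2\lesssim L/k$. Write $\alpha u_{k,j}=\sum_ia_i(\beta_i-p)$. Then

$$|a_i|\le2\alpha k/n\le1,\qquad \sum_ia_i^2\le C_3\alpha^2kL/n\le1/p.$$

For $|a|\le1$ we have $\mathbb Ee^{a(\beta_i-p)}\le e^{pa^2}$. Hence $\mathbb E_Be^{\alpha|u_{k,j}|}\le2e<6$. By Jensen's inequality,

$$\mathbb E_B\Big(\sum_jw_k(j)\exp\big(|u_{k,j}|\mathbf 1\{j\in A_k^+\}\big)\Big)^\alpha\le6.$$

Markov's inequality and a union bound show that, with probability at least $1-\gamma$,

$$\sum_{j\in A_k^+}w_k(j)\,|e^{u_{k,j}}-1|\le\gamma\qquad\text{for all }k\le\bar k.\tag{9}$$

**Errors do not accumulate.** Assume (9). We prove $A_k\subseteq D_k\subseteq A_k^+$ by induction. For $k=1$ all three sets equal $[M]$, because $\rho_1\ge1$.

Suppose the inclusions hold at $k$. The vector $w_k(j)e^{u_{k,j}}\mathbf 1\{j\in D_k\}$ is within $2\gamma$ of $w_k$ in $\ell^1$. Normalizing moves it by at most $2\gamma$, so $\operatorname{TV}(w'_k,w_k)\le2\gamma$. In particular, $w'_k(A_k)>1/2$.

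The ball of radius $2\rho_k$ around any member of $A_k$ contains $A_k$. The ball selected in step 2 therefore has mass above $1/2$ and meets $A_k$. This gives $\|f_{c_k}-F_k\|\le3\rho_k$.

If $k<\bar k$, then $w_{k+1}(A_k\cap A_{k+1})\ge1-e\gamma-\gamma>0$. Consequently,

$$\|f_{c_k}-F_{k+1}\|\le4\rho_k+\rho_{k+1}\le7\rho_{k+1},$$

which gives both inclusions at $k+1$. ∎

### C.3 From reconstruction to generalization

Let $\operatorname{med}_k$ be the smallest median of $\xi_J$ under $J\sim w_k$, given the sample. Put

$$\nu_k=\frac1n+\frac{\lambda^2kL}{n^2},\qquad r_k=\min\Big\{1,\frac L{\sqrt k}\Big\}.$$

**Lemma C.3.** Fix $y\ge1$ and integers $1\le k'\le k\le\min\{2k',n\}$. For a large constant $C$, each of the following events has probability at most $8e^{-y}$:

$$\Omega\cap\{\hat\eta\ge k\}\cap\{\operatorname{med}_k>C\sqrt{y\nu_k}\},\tag{10}$$

$$\Omega\cap\{\hat\eta\ge k\}\cap\{\operatorname{med}_k-\operatorname{med}_{k'}>C(r_k\sqrt{y\nu_k}+y\nu_k)\}.\tag{11}$$

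*Proof.* Consider (11), and a sample in $\Omega\cap\{\hat\eta\ge k\}$. Call $(j,j')\in A_k\times A_{k'}$ a *witness* if $\xi_j\ge\operatorname{med}_k$ and $\xi_{j'}\le\operatorname{med}_{k'}$. Witnesses have mass at least $(1/2-\gamma)^2\ge1/4-\gamma$ under $w_k\otimes w_{k'}$. By Lemma C.1 and (5), every witness satisfies

$$\max\{\|f_j-f_{j'}\|,\|f_j-f_{j'}\|_n\}\le C_4r_k.$$

If $k>n/(2\alpha)$, then $\nu_k\gtrsim L/n$. Applying (4) to a witness shows that (11) is empty.

Otherwise, apply Lemma C.2 with $\bar k=k$, and note that $1/(np)\lesssim\nu_k$. Draw $(J,J')\sim w'_k\otimes w'_{k'}$ and define

$$h=\ell_J-\ell_{J'},\qquad H=\frac1{np}\sum_{i\in B}\big(Ph-h(Z_i)\big),$$

$$\mathcal A=\big\{|B|\le np/\gamma,\ \ \|f_J-f_{J'}\|\le C_4r_k,\ \ H>C_5(r_k\sqrt{y\nu_k}+y\nu_k)\big\}.$$

Conditionally on $B$, $(Z_i)_{i\notin B}$, $J$ and $J'$, the observations in $B$ are independent with law $P$. For large $C_5$, Bernstein's inequality gives

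$$\mathbb P(\mathcal A)\le e^{-y}.\tag{12}$$

Now fix a sample in (11). Suppose first that $(J,J')$ is instead drawn from $w_k\otimes w_{k'}$, independently of $B$. For a fixed witness,

$$\mathbb E_BH=\xi_J-\xi_{J'}\ge\operatorname{med}_k-\operatorname{med}_{k'},\qquad \operatorname{Var}_BH\le\frac{P_n(h-Ph)^2}{np}\lesssim r_k^2\nu_k.$$

Take $C$ in (11) sufficiently large. Chebyshev's inequality for $H$ and Markov's inequality for $|B|$ then show that $\mathcal A$ has probability at least $1/4-3\gamma$ under this law.

By Lemma C.2, the two laws of $(B,J,J')$ given the sample differ by at most $\gamma+4\gamma$ in total variation. The actual conditional probability of $\mathcal A$ is thus at least $1/4-8\gamma>1/8$. Together with (12), this bounds the probability of (11) by $8e^{-y}$.

For (10), repeat the argument with $J'=j^*$, with $0$ in place of $\operatorname{med}_{k'}$, and with $1$ in place of $r_k$. The term $y\nu_k$ can be dropped because $|\xi_j|\le2$. ∎

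## Appendix D. Proof of Theorem 4.1(b) and (c)

Suppose first that $x>L$. On $\Omega_x$, (3)–(5) give

$$\mathcal E(\hat\eta)\le U(\hat\eta)-\tfrac12V_n(\hat\eta)+C\big(\sqrt{x/n}+x/n\big).$$

The alternative after (6) and $\mathcal E\le1$ yield $\mathcal E(\hat\eta)\lesssim\psi+\sqrt{x/n}$. This proves both claims in this case.

Assume now that $x\le L$, so $\mathbb P(\Omega)\ge1-e^{-x}$. On $\Omega$, (4) bounds the standard deviation of $\xi_J$ under $w_k$ by

$$C\sqrt{V(k)L/n}+CL/n\le V(k)/2+CL/n.$$

A mean and a median differ by at most one standard deviation. Thus (3), (5) and the alternative after (6) give

$$\mathcal E(\hat\eta)\le\operatorname{med}_{\hat\eta}+U(\hat\eta)-\tfrac14V_n(\hat\eta)+\frac{CL}n\le\operatorname{med}_{\hat\eta}-\frac1{\hat\eta}+C\psi.\tag{13}$$

Exclude all the events (10) and (11) with $y=x+2\lambda\le3\lambda x$. This costs probability at most $Ce^{-x}$. Since $k\le n$ and $x\le\sqrt{xL}$,

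$$r_k\sqrt{y\nu_k}+y\nu_k\lesssim\lambda^3\sqrt x\,\Big(\frac{r_k}{\sqrt n}+\frac{L^{3/2}}n\Big).$$

For any integer $1\le k_0\le\hat\eta$, sum the increments along $k_0,2k_0,4k_0,\dots$, ending at $\hat\eta$. There are at most $C\lambda$ of them, so

$$\operatorname{med}_{\hat\eta}\le\operatorname{med}_{k_0}+C\lambda^4\sqrt x\,\Big(\frac{r_{k_0}}{\sqrt n}+\frac{L^{3/2}}n\Big).\tag{14}$$

**Part (c) —** If $L\le n^{2/5}$, then $\varphi=L^{3/2}/n$. Use (14) with $k_0=1$, together with $\operatorname{med}_1\lesssim\sqrt{y\nu_1}\lesssim\lambda^{3/2}\sqrt{x/n}$.

If $L>n^{2/5}$, then $\varphi=(L/n)^{2/3}$ and $\hat\eta\lesssim L/\varphi$. Hence $\nu_{\hat\eta}\lesssim1/n+\lambda^2\varphi^2$, and the exclusion of (10) gives $\operatorname{med}_{\hat\eta}\lesssim\lambda^{3/2}\sqrt x\,(n^{-1/2}+\varphi)$. In both cases, (13) completes the proof.

**Part (b) —** Here $\psi\lesssim n^{-1/2}$. We may assume that $n$ exceeds an absolute constant, since $\mathcal E\le1$. Put $k_0=\lceil n^{2/5}\rceil$, so that $\nu_{k_0}\lesssim1/n$ and $r_{k_0}\le n^{-1/30}$. Exclude also the single event (10) with $k=k_0$ and $y=x$.

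If $\hat\eta\ge k_0$, then (14) gives

$$\operatorname{med}_{\hat\eta}\lesssim\sqrt{x/n}\,\big(1+\lambda^4n^{-1/30}+\lambda^4n^{-1/4}\big)\lesssim\sqrt{x/n}.$$

If $\hat\eta<k_0$, then (4) gives $\operatorname{med}_{\hat\eta}\le Cn^{-5/12}\le n^{-2/5}\le1/\hat\eta$. In both cases, (13) completes the proof. ∎

## Appendix E. Proof of Theorem 4.2

### E.1 Outnumbering the best predictor

Let $Y\in\{\pm\frac12\}$ have mean $\mu=\frac18\min\{1,\sqrt{x/n}\}$, and put $a=\min\{1/2,M\mu/2\}$. The dictionary contains the constant $a$ once and the constant $-a$ in the other $M-1$ positions. If $a$ receives weight $w$, the excess risk is

$$4a(1-w)(\mu-aw).\tag{15}$$

When the sample mean satisfies $\bar Y\le0$, every temperature gives $w\le1/M$. Then (15) is at least $a\mu\gtrsim\min\{Mx/n,\sqrt{x/n},1\}$.

The Bretagnolle–Huber inequality states that $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$. The sample laws with means $\mu$ and $-\mu$ have divergence at most $16n\mu^2\le x/4$. By symmetry,

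$$\mathbb P(\bar Y\le0)\ge\tfrac14e^{-x/4}>\delta.$$

This gives the first summand. It also covers $\varphi$ when $L$ is bounded, so we assume below that $L$ exceeds a large constant.

### E.2 A separated winner

The next lemma is a binomial form of freezing in the random energy model (Derrida, 1981).

**Lemma E.1.** Let $z_1,\dots,z_m$ be independent sums of $N$ independent uniform signs, and suppose that $\kappa=\log m$ satisfies $C\le\kappa\le N/C$. There is a deterministic $0<\theta_0\lesssim\sqrt{\kappa/N}$ such that, with probability at least $1/100$, after relabelling the largest variable as $z_1$,

$$c\sqrt{N\kappa}\le z_1\le3\sqrt{N\kappa},\qquad \sum_{a\ne1}e^{-\theta_0(z_1-z_a)}\le\frac12.$$

*Proof.* Let $T(v)$ be the probability that one such sum is at least $v$. We use three standard facts: $T$ is log-concave on the lattice $N+2\mathbb Z$; $T(v)\le e^{-v^2/(2N)}$ for $v\ge0$; and $T(v)\ge ce^{-Cv^2/N}$ for $0\le v\le N/2$.

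Put $\Lambda=\sqrt{N\kappa}$, and let $u$ be the smallest lattice point with $T(u)\le1/m$. The tail bounds give $c\Lambda\le u\le2\Lambda$ and $-\log T(5\Lambda)\lesssim\kappa$.

By convexity, each lattice step up to $3\Lambda$ increases $-\log T$ by at most $h=C\sqrt{\kappa/N}\le1$. Set $D=2\lceil1/h\rceil\le\Lambda$. Then $T(v-D)\le e^2T(v)$ for all lattice points $v\le3\Lambda$. Since $T(u-2)>1/m$, we also have $T(u+D)\ge e^{-3}/m$.

With probability at least $mT(u+D)(1-1/m)^{m-1}\ge e^{-4}$, one variable is at least $u+D$ and all others are below $u$. Condition on this event and put $\theta_0=5/D$.

For $j\ge1$, each other variable lies in $[u-jD,u-(j-1)D)$ with conditional probability at most $2e^{2j}/m$. In that case it contributes at most $e^{-5j}$ to the sum. The conditional mean of the sum is therefore at most $2\sum_{j\ge1}e^{-3j}<1/8$.

Markov's inequality and $mT(3\Lambda)\le m^{-7/2}$ give total probability at least $\frac34e^{-4}-m^{-7/2}\ge1/100$. ∎

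On this event, for every $\theta\ge\theta_0$,

$$\sum_{a\ne1}e^{-\theta(z_1-z_a)}\le2^{-\theta/\theta_0}.\tag{16}$$

### E.3 A dictionary of rays

**Parameters —** For a small constant $c_0$, put

$$q=\big\lceil c_0\min\{\sqrt L,(n/L)^{1/3}\}\big\rceil,\qquad m=\lfloor e^{c_0L/q}\rfloor,\qquad\kappa=\log m.$$

Set $\rho=c_1q\sqrt{\kappa/n}$ and $\varepsilon=A\rho^2$. We will choose the constant $A$ large and then $c_1$ small. Since $\kappa\asymp L/q$ and $q\le2(n/L)^{1/3}$,

$$\varepsilon\asymp qL/n\gtrsim\varphi,\qquad q\rho\le3c_1.$$

We may therefore assume $q\rho\le1/4$ and $4\varepsilon\le\rho$.

**Distribution —** With probability $1/2$, $X$ is a special point $o$ and $Y=0$. Otherwise $X=\sigma$ is uniform on $\{\pm1\}^m$, and $Y$ is independent of $\sigma$ and uniform on $\{\pm\frac12\}$.

**Predictors —** For $a\in[m]$ and $0\le i\le q$, define

$$f_{a,i}(\sigma)=i\rho\sigma_a,\quad f_{a,i}(o)=\sqrt{\tfrac14-i^2\rho^2},\qquad f_*(\sigma)=0,\quad f_*(o)=\sqrt{\tfrac14-2\varepsilon}.$$

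All rays start at the same function $f_0=f_{a,0}$. Direct calculation gives $R(f_{a,i})=1/4$ and $R(f_*)=1/4-\varepsilon$, as well as

$$\|f_{a,i}-f_{a,i'}\|\le\rho|i-i'|,\qquad\|f_{a,i}-f_{a',i'}\|\le\rho(i+i'),\qquad\|f_*-f_{a,i}\|\le2q\rho.\tag{17}$$

Let $K=\lceil C_6\kappa\rceil$, where $C_6$ is large and depends only on the constants in Lemma E.1. Put

$$N_i=2q^2\,2^{K(q-i)+q^2-i^2}.$$

Include $f_*$ once, $f_0$ with multiplicity $N_0$, and each $f_{a,i}$ with $i\ge1$ with multiplicity $N_i$. The resulting size $M_0$ satisfies $\log M_0\le C(q\kappa+q^2)$, with $C$ independent of $c_0$. Hence $M_0^2\le M$ for small $c_0$ and large $L$. We enlarge the dictionary to size $M$ at the end.

**The event —** Let $N$ count the observations with $X\ne o$, and put $\omega=(2N-n)/n$. Let $z_a$ be the sum of $2Y\sigma_a$ over these observations. Given $N$, the $z_a$ are independent sums of $N$ uniform signs. Moreover,

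$$R_n(f_{a,i})=\tfrac14+\omega i^2\rho^2-i\rho z_a/n,\qquad R_n(f_*)=\tfrac14-(1-\omega)\varepsilon.$$

Symmetry and Chebyshev's inequality give $\mathbb P(0\le\omega\le2/\sqrt n)\ge3/8$. Intersect this event with that of Lemma E.1. The intersection has probability at least $3/800>1/300$, and we work on it from now on.

Since $q\rho\le1/4$ and $\kappa$ is large,

$$R_n(f_{1,q})\le\tfrac14-c_2q\rho\sqrt{\kappa/n}\tag{18}$$

for an absolute $c_2>0$. If $c_1\le c_2/A$, this is at most $1/4-\varepsilon\le R_n(f_*)$.

Thus, at every temperature, $f_*$ has weight $w_*\le1/N_q=1/(2q^2)$. By (17), it contributes at most $2\rho^2$ to the mean squared distance from any $f_{a,i}$.

**The variance is small at every temperature —** Fix $\eta<\infty$ and put $\theta=\eta\rho/n$. Up to a common factor, the copies of $f_{1,i}$ have total weight

$$v_i=N_i\exp(i\theta z_1-\eta\omega i^2\rho^2).$$

For $i\ge1$, the copies of $f_{a,i}$ have total weight $v_ie^{-i\theta(z_1-z_a)}$.

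*Case $\theta<\theta_0$.* We have $\theta z_1\lesssim\kappa$, so $m2^{-K}e^{\theta z_1}\le1$ by the choice of $C_6$. The total weight at level $i\ge1$ is at most $mv_i\le v_02^{-i^2}$. Measuring distances from $f_0$ gives $V(\eta)\lesssim\rho^2$.

*Case $\theta\ge\theta_0$.* By (16), the other rays have total weight at most $2^{-i}v_i$ at level $i\ge1$. Since $\omega\ge0$, the second differences of $\log_2v_i$ are at most $-2$. If $i_0$ maximizes $v_i$, then

$$v_i\le v_{i_0}2^{-|i-i_0|(|i-i_0|-1)}.$$

Measure distances from $f_{1,i_0}$. By (17) and $(i+i_0)^2\le8i^2+2(i-i_0)^2$,

$$V(\eta)\le2\rho^2+\rho^2\sum_{i=0}^q\frac{v_i}{v_{i_0}}\Big[(i-i_0)^2+2^{-i}(i+i_0)^2\Big]\lesssim\rho^2.$$

In both cases $V(\eta)\le C_7\rho^2$, where $C_7$ does not depend on $A$ or $c_1$.

**Conclusion of the proof —** Replicate the dictionary $\lfloor M/M_0\rfloor\ge M_0$ times, and fill the fewer than $M_0$ remaining positions with $f_0$. This multiplies the relative weight of $f_0$ by a factor in $[1,2]$. The variance at most doubles, and the total weight $w_*$ of $f_*$ does not increase. With $A=8C_7$, (3) gives

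$$\mathcal E(\eta)=(1-w_*)\varepsilon-V(\eta)\ge\varepsilon/2-2C_7\rho^2=\varepsilon/4\gtrsim\varphi.$$

This holds for every finite $\eta$ on the same event, and for $\eta=\infty$ by continuity. ∎

## Appendix F. Proof of Proposition 4.4

Let $C_8$ be a large constant.

**Case $\eta\le C_8\lambda\sqrt{nL}$ —** Let $Y\equiv1/2$ and $a=\sqrt{L/n}/(2C_8\lambda)$. Use the constant $0$ once and the constant $-a$ in all other positions. Their empirical risks differ by at most $2a$, and $2a\eta\le L$. The copies of $-a$ therefore have relative weight at least $(M-1)e^{-L}\ge1/(2e)$, and total weight at least $1/7$. Hence $\mathcal E(\eta)\ge a/7$.

**Case $\eta>C_8\lambda\sqrt{nL}$, with $L$ bounded —** Use the instance of Appendix E.1 with $a=1/2$ and $\mu=c/\sqrt n$. When $\mu=0$, the Paley–Zygmund inequality gives $\mathbb P(\bar Y\le-1/(3\sqrt n))\ge1/24$. By Pinsker's inequality, this probability stays above $1/100$ for small $c$.

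On this event, $w\le e^{-2\eta/(3\sqrt n)}\le\mu$ for large $C_8$. Then (15) is at least $\mu/2$.

**Case $\eta>C_8\lambda\sqrt{nL}$, with $L$ large —** Use the distribution and predictors of Appendix E.3 with

$$q=1,\qquad m=\lfloor e^{c_0L}\rfloor,\qquad\rho=\tfrac14,\qquad\varepsilon=\tfrac12c_2\rho\sqrt{\kappa/n}\asymp\sqrt{L/n}.$$

Fill the dictionary with $f_*$ and $f_{1,1},\dots,f_{m,1}$ only, using multiplicities within a factor two of each other. On the event of Appendix E.3, (18) gives $R_n(f_*)-R_n(f_{1,1})\ge\varepsilon$.

Both $\theta/\theta_0$ and $\eta\varepsilon$ are at least $cC_8\lambda$. By (16), for large $C_8$ the weight outside the copies of $f_{1,1}$ is at most

$$2\big(2^{-\theta/\theta_0}+e^{-\eta\varepsilon}\big)\le\varepsilon/4.$$

All distances are at most one, so $V(\eta)\le\varepsilon/4$. Hence $\mathcal E(\eta)\ge(1-\varepsilon/4)\varepsilon-\varepsilon/4\ge\varepsilon/2$. ∎
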